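# Long steps can cost a factor √m: lower bounds for line search in weighted centering and in the logarithmic barrier method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a polytope have $m$ constraints, one of weight $W$ and the others of weight 1. Its weighted analytic center can be found in $O(\sqrt m\log W)$ Newton steps if the weights are changed gradually. If the large weight is repeatedly multiplied by a constant, and the center is recovered by line searches in Newton directions, the known bound is $O(m\log W)$. The same gap separates the short-step and long-step logarithmic barrier methods for linear programming.

We show that the larger bound is attained. For $m^2\le W\le 2^m$ we construct a polytope in $\mathbb R^4$, with one constraint repeated, on which both long-step methods take $\Omega(m\log W)$ steps. This holds for backtracking and for exact minimization over any fixed bounded range of step sizes. On a second polytope, every choice of bounded step sizes needs $\Omega(m^{2/3}\log W)$ steps. For unrestricted exact line search, we show that one doubling of the weight can take $\Omega(m)$ steps in the plane. If one quadratic constraint is allowed, exact line search without scaling can take $\Omega(W)$ steps.

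## 1. Introduction

A barrier method follows a family of centers as a parameter grows. A short-step method changes the parameter so little that a few Newton steps recover the center. A long-step method multiplies the parameter by a constant and then searches along Newton directions until it is centered again. Long steps are preferred in practice, but their guarantee is weaker by a factor $\sqrt m$, where $m$ is the number of constraints. This paper shows that the loss is real.

Atkinson and Vaidya [3] considered both approaches for the weighted analytic center. Their scaling algorithm processes the weights one bit at a time and uses $O(\sqrt m)$ short steps per bit. They also proposed replacing these steps by line searches, and their Theorem 10 gives a bound of $O(m)$ searches per bit. For linear programs of size $L$, the corresponding bounds are $O(\sqrt mL)$ for short steps [11] and $O(mL)$ for the long-step logarithmic barrier method [6, 7]; see also [4, Section 11.5]. Later work narrowed or closed the gap for primal-dual methods with modified search directions [1, 10].

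We prove the following for the ordinary primal Newton direction. Repeated constraints are allowed and are counted in $m$.

* Let the parameter grow from 1 to $W$, where $m^2\le W\le2^m$. Backtracking, and exact minimization over a fixed bounded range of step sizes, can need $\Omega(m\log W)$ steps. This matches the upper bound (Theorem 1(a)).
* In the same range, bounded step sizes can need $\Omega(m^{2/3}\log W)$ steps, however they are chosen (Theorem 1(b)).
* With unrestricted exact line search, one update of the parameter can need $\Omega(m)$ steps, even from the exact center (Theorem 2).
* On a planar region with four constraints, one of them quadratic, exact line search without scaling needs $\Omega(W)$ steps from the analytic center (Theorem 3). Scaling needs $O(\log W)$.

A small example shows the mechanism. Let $F=-x-\ln e$, where $e=y-x^2$. A Newton step of size $t$ gives
$$x^+=x+\tfrac12te,\qquad e^+=(1+t)e-\tfrac14t^2e^2 .$$
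For infinitesimal steps, $e$ grows exponentially, and so does the rate of progress. With $t=1$, however, the value $e=4$ is an attracting fixed point, at which each step lowers $F$ by only 2. The curvature of the boundary cancels the inward motion. We will make an iterate that starts at a center fall into such a state and creep past $\Omega(m)$ facets. We will then make it pass the same number of facets again at $\Omega(\log W)$ later updates.

The closest earlier result is due to Powell [12]. He showed that Karmarkar's algorithm, from a suitably chosen starting point, can take a number of iterations proportional to $m$ on a polygon approximating a circle, moving much like the simplex method. The idea of creeping along a polygon is his. Our bounds concern the barrier method, hold from centered points, and in Theorem 1 include the factor $\log W$. Todd and Ye [14] proved an $\Omega(m^{1/3})$ bound for long-step primal-dual methods.

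Other lower bounds come from central paths with many turns [2, 5, 8]. We borrow two devices from these constructions: repeating a constraint, and placing constraints at geometrically spaced scales to make the path zigzag. A bound derived from the path alone applies to short steps as well, so it cannot separate the two methods. We know of no earlier lower bound for the long-step barrier method that exceeds the order $\sqrt m\log W$.

## 2. The algorithm

Let $P=\{X:s_i(X)\ge0,\ 1\le i\le m\}$ be bounded and full dimensional, where the $s_i$ are affine. We treat two families of functions together:
$$F_r=-\sum_{i<m}\ln s_i-r\ln s_m, \tag{1}$$
$$F_r=-\sum_{i\le m}\ln s_i-rs_m. \tag{2}$$
The minimizer of (1) is the weighted analytic center for the weights $(1,\dots,1,r)$. The minimizer of (2) is the point with barrier parameter $1/r$ on the central path for maximizing $s_m$ over $P$.

At a given point, write $\langle p,q\rangle=p^{\mathrm T}\nabla^2F\,q$. The Newton direction $d$ is defined by
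$$\langle d,p\rangle=-\nabla F\cdot p\quad\text{for all }p. \tag{3}$$
Put $\lambda^2=\langle d,d\rangle=-\nabla F\cdot d$. For a constraint $s$, put $u_s(p)=(\nabla s\cdot p)/s$ and $u_s=u_s(d)$.

**Definition.** Fix an integer $\Lambda\ge4$.

* A point $X$ is *centered* for $r$ if $F_r(X)-\min F_r\le\Lambda$.
* A *schedule* is a sequence $1=r_0<\dots<r_q=W$ with $1+1/\Lambda\le r_{k+1}/r_k\le\Lambda$.
* An *outer iteration* from $r_k$ to $r_{k+1}$ starts at any point centered for $r_k$. It takes steps $X\leftarrow X+td$ inside $P$, using the Newton direction of $F_{r_{k+1}}$, until the point is centered for $r_{k+1}$.
* A *run* consists of the outer iterations of a schedule.
* A step is *bounded* if $0<t\le\Lambda$. It is *substantial* if $t\max\{1,\|u\|_\infty\}\ge1/\Lambda$.

Lower bounds in this model also apply under stricter centering tests, such as $\lambda\le\frac12$ or the tolerance $0.00125$ of [3].

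**Lemma 1.** *Each of the following rules gives bounded, substantial steps when $\Lambda$ is large enough in terms of the parameters of the rule:*

(i) *minimize $F(X+td)$ over $0<t\le T$, for a fixed $T\ge1$;*

(ii) *take the first feasible $t$ among $1,\beta,\beta^2,\dots$ that lowers $F$ by at least $\vartheta t\lambda^2$, for fixed $\beta,\vartheta\in(0,1)$.*

**Proof.** Let $\varphi(t)=F(X+td)$. While $t\|u\|_\infty\le\frac12$, the point is interior and $\varphi''(t)\le4\lambda^2$. In that range,
$$\varphi'(t)\le-(1-4t)\lambda^2,\qquad \varphi(t)\le\varphi(0)-t(1-2t)\lambda^2 .$$
So (i) gives $t\ge\min\{1/4,\,1/(2\|u\|_\infty)\}$, and (ii) gives $t\ge\beta\min\{(1-\vartheta)/2,\,1/(2\|u\|_\infty)\}$. □

We will also use two standard facts.

**Lemma 2.** (i) *Suppose that $\nabla F(Y)\cdot(X-Y)=0$. If a constraint $s$ occurs $w$ times and $R=s(X)/s(Y)$, then $F(X)-F(Y)\ge w(R-1-\ln R)$.*

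(ii) *Let $X^*$ minimize $\Phi-\sum_{s\in S}\ln s$, where $\Phi$ is convex and differentiable. If $\Phi(\bar X)$ is finite and $s(\bar X)\ge0$ for all $s\in S$, then $\Phi(X^*)\le\Phi(\bar X)+|S|$.*

**Proof.** For (i), subtract from each convex term of $F$ its linearization at $Y$. Each difference is nonnegative, and the difference for $-\ln s$ is $R-1-\ln R$. For (ii),
$$\Phi(X^*)-\Phi(\bar X)\le\nabla\Phi(X^*)\cdot(X^*-\bar X)=\sum_{s\in S}\Bigl(1-\frac{s(\bar X)}{s(X^*)}\Bigr)\le|S|.\qquad\square$$

In particular, the slacks at a centered point are within constant factors of those at the minimizer.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They, and the constants implicit in $O(\cdot)$, depend only on $\Lambda$. We write $a\asymp b$ for $cb\le a\le Cb$. The number $\delta$ is the reciprocal of an integer, chosen sufficiently small in terms of $\Lambda$. *The constants in our estimates do not depend on $\delta$.* Finally, $m$ is sufficiently large in terms of $\delta$.

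## 3. The polytope and the functions ξ and D

Put $\rho=1/(4\Lambda^2)$. Let $K,J,M$ be positive integers with $m=M+2K+J+3$, and put $\gamma=M/K$. We assume
$$M\ge m/2,\qquad J\le\delta^2m,\qquad\gamma\ge\delta^{-6},\qquad K\ge\gamma/\delta. \tag{4}$$
In the variables $X=(x,y,z,v)$, the constraint functions are
$$\begin{aligned}
f_i&=y-2\xi_ix+\xi_i^2z,&&\xi_i=i/K,\quad -K\le i\le K,\\
g&=z-y,&&\text{repeated $M$ times},\\
h_l&=v-\rho^l\bigl(z+(-1)^l\delta x\bigr)+\frac{\rho^{2l}}{1+\rho},&&0\le l\le J,\\
s_m&=1-v.
\end{aligned}$$
The constraints $f_0,f_{\pm K},g$ give $0\le y\le z$ and $|x|\le z$. Together with $h_0$ and $s_m$, this shows that the polytope is bounded. The point $(0,\epsilon,2\epsilon,\frac12)$ is interior for small $\epsilon>0$.

We call the $f_i$ and the $h_l$ *light*. There are $O(\delta^2M)$ light constraints. The $f_i$ describe a cone over a polygon that approximates a parabola, and the copies of $g$ press the center toward this polygon. As $r$ grows, the center approaches the apex, while the $h_l$ push it alternately left and right.

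At an interior point define
$$\xi=\frac xz,\qquad e=\frac yz-\xi^2,\qquad b_i=\xi_i-\xi,\qquad\text{so that}\quad f_i=z(b_i^2+e).$$
Some $|b_i|$ is at most $1/(2K)$, so $e>-1/(4K^2)$. Define also
$$H=\max\Bigl\{\frac1K,\sqrt{\max(e,0)}\Bigr\},\qquad Z=\sum_i\frac1{f_i},\qquad D=\frac KZ .$$
Thus $\xi$ is the position along the polygon, while $H$ and $D$ measure depth inside it. A point is *deep* if $e\ge K^{-2}$, and *shallow* otherwise.

**Lemma 3.** *Suppose that $\frac12\le z\le2$.*

(i) $H\le\max\{1/K,CD\}$.

(ii) *If $|\xi|,H\le\frac14$, each of the sets $I_\pm=\{i:H\le\pm b_i\le3H\}$ has at least $KH$ elements, and $f_i\asymp H^2$ on these sets. Hence $D\le CH$.*

(iii) *If in addition the point is deep, then*
$$D\asymp H,\qquad\sum_i\frac{b_i}{f_i}=O(K),\qquad\sum_i\frac{b_i^2}{f_i^2}=O(K/H).$$

**Proof.** At a deep point, comparison with an integral gives
$$\sum_i\frac1{b_i^2+H^2}\le\frac{\pi K}H+\frac2{H^2}\le\frac{CK}H.$$
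This proves (i) and the last estimate in (iii).

For (ii), each of the two intervals has length $2H\ge2/K$ and lies within the range of the $b_i$. On these intervals, $\frac34H^2\le b_i^2+e\le10H^2$. Hence $Z\ge cK/H$. With the displayed estimate, this gives $D\asymp H$ at deep points.

Finally, $b/(b^2+H^2)$ has integral $O(1)$ over $[-1-\xi,1-\xi]$. Its maximum and total variation are $O(1/H)$. Its sum over the $b_i$ is therefore $O(K+1/H)=O(K)$. □

We now isolate the values of $r$ at which the center moves sideways. Let $j<J$ satisfy $\rho^{2j}\le\delta^2$. *Stage $j$* consists of the values of $r$ for which
$$\tau:=r\rho^{2j}/M\in[2,2\Lambda^2].$$
Fix a stage, and substitute $((-\rho)^jx,\rho^jy,\rho^jz,\rho^{2j}v)$ for $(x,y,z,v)$. Newton's method is invariant under this substitution. Up to positive factors and renumbering, the $f_i,g,h_l$ keep their forms, except that $l$ now ranges from $-j$ to $J-j$. Until Theorem 1, all quantities refer to the new variables.

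Up to an additive constant,
$$F_r=\Phi-\sum_{s\text{ light}}\ln s,\qquad\Phi=\psi(v)-M\ln g,$$
where the convex function $\psi$ collects the terms containing $s_m=1-\rho^{2j}v$. For both (1) and (2),
$$\psi'(v)=M(\tau+O(\delta^2)),\qquad0\le\psi''(v)\le CM\qquad(|v|\le1).$$

Put $\bar v=\rho/(1+\rho)$, $\kappa=\delta(1+\rho)/(1-\rho)$ and $\kappa'=2\rho\delta/(1-\rho)$. Solving the definitions of $h_0$ and $h_1$ gives
$$z=1-\kappa x+\frac{h_1-h_0}{1-\rho},\qquad v=\bar v-\kappa'x+\frac{h_1-\rho h_0}{1-\rho}. \tag{5}$$
The point $\bar X=(0,0,1,\bar v)$ is feasible, and
$$h_l(\bar X)=\frac{(\rho^l-1)(\rho^l-\rho)}{1+\rho}\ge c(1+\rho^l)\qquad(l\ne0,1). \tag{6}$$

Call an interior point *near* if $x=O(\delta)$ and $y,h_0,h_1=O(\delta^2)$. A near point is within $O(\delta)$ of $\bar X$ and has $z,g=1+O(\delta^2)$. It also has $|\xi|,H\le\frac14$.

At a near point, we describe a direction $p$ by the coordinates
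$$\alpha=z\nabla\xi\cdot p,\qquad\nu=z\nabla e\cdot p,\qquad\eta_l=\nabla h_l\cdot p\quad(l=0,1).$$
We also write $\omega=p_z/z$.

**Lemma 4.** *At a near point these four coordinates determine $p$, and*
$$\|p\|\le C(|\alpha|+|\nu|+|\eta_0|+|\eta_1|),\qquad|\omega|\le C(|\alpha|+|\eta_0|+|\eta_1|).$$
*If $s$ is $g$, $s_m$, or $h_l$ with $l\ne0,1$, then $|u_s(p)|\le C\|p\|$. Moreover,*
$$u_{f_i}(p)=\omega+\frac{\nu-2b_i\alpha}{f_i}, \tag{7}$$
$$-\nabla\Phi\cdot p=M\bigl(A\alpha-\nu/g-B_0\eta_0-B_1\eta_1\bigr), \tag{8}$$
*where $A=\kappa'\tau-\kappa-2\xi+O(\delta^2)$ and $\frac13\le B_0,B_1\le C$.*

**Proof.** Differentiating the definitions and (5) gives
$$p_x=\alpha+\xi p_z,\qquad p_y=\omega y+2\xi\alpha+\nu,$$
$$(1+\kappa\xi)p_z=-\kappa\alpha+\frac{\eta_1-\eta_0}{1-\rho},\qquad p_v=-\kappa'p_x+\frac{\eta_1-\rho\eta_0}{1-\rho}.$$
These equations prove the bounds on $p$ and $\omega$. The bounds on $u_s(p)$ follow from (6) and $g,s_m\asymp1$. Differentiating $f_i=z(b_i^2+e)$ gives (7).

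Similarly, $u_g(p)=\omega-(2\xi\alpha+\nu)/g$. Substitution in $-\nabla\Phi\cdot p=Mu_g(p)-\psi'p_v$ gives (8), with the stated $A$ and with
$$B_0=\frac{1-\rho\tau}{1-\rho}+O(\delta^2),\qquad B_1=\frac{\tau-1}{1-\rho}+O(\delta^2).$$
The bounds on $B_0,B_1$ follow from $\tau\ge2$ and $\rho\tau\le\frac12$. □

Let $p^\alpha,p^\nu,p^0,p^1$ be the directions having the indicated coordinate equal to 1 and the other three equal to 0. Then $p^\nu$ is the unit vector along the $y$-axis. At a near point that is deep, Lemmas 3 and 4 give
$$-\nabla F\cdot p^\alpha=M(A+O(\delta^2)),\qquad\langle p^\alpha,p^\alpha\rangle\le C(M+K/H). \tag{9}$$

We can now locate the centered points.

**Lemma 5.** *There is a constant $C_0\ge4(1+\Lambda)$ such that every point centered for a value $r$ in the stage satisfies*
$$2\xi=\kappa'\tau-\kappa+O(\delta^2),\qquad D\le C_0/\gamma,\qquad h_0,h_1\le C_0/M.$$

**Proof.** First consider the minimizer $X^*$. Lemma 2(ii), convexity and (5) give
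$$C\delta^2\ge\frac1M\nabla\Phi(\bar X)\cdot(X^*-\bar X)\ge y-C_1\delta|x|+\tfrac13(h_0+h_1)$$
for a constant $C_1$. Choose $i$ with $(C_1+1)\delta\le\xi_i\le(C_1+2)\delta$. The constraints $f_{\pm i}$ give $\frac12y\ge\xi_i|x|-\frac12\xi_i^2z$. Also $z\le C(1+h_1)$, by (5) and $|x|\le z$. Thus
$$\tfrac12y+\delta|x|+\tfrac13(h_0+h_1)\le C\delta^2(1+h_1),$$
and $X^*$ is near.

Stationarity along $p^\nu$ gives $Z=M/g$, so $D\asymp1/\gamma$. By Lemma 3(ii) and (4), $H\ge c/\gamma>1/K$. Hence $X^*$ is deep and $H\asymp1/\gamma$. Stationarity along $p^l$ gives $1/h_l=M(B_l+O(\delta^2))$ for $l=0,1$. Stationarity along $p^\alpha$ gives $A=O(\delta^2)$, by (9). This proves the assertions at $X^*$.

Now let $X$ be any centered point. Its slacks are within constant factors of those at $X^*$. This gives the bounds on $D,h_0,h_1$, and then (5) gives $z\asymp1$. Choose $\xi_i$ nearest to $\xi(X^*)$. Then $f_i(X^*)=O(\gamma^{-2})$, so $f_i(X)=O(\gamma^{-2})$. Since $e>-1/(4K^2)$, we have $b_i=O(1/\gamma)$ at $X$. Therefore $\xi(X)=\xi(X^*)+O(1/\gamma)$. □

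## 4. Taking Newton steps

Consider an outer iteration from $r$ to $r'$, with both values in the fixed stage. Let $\tau<\tau'$ be the corresponding parameters. Let $\xi^\circ$ be the value of $\xi$ at the starting point, and put $\sigma=\kappa'(\tau'-\tau)/8$. Then $\sigma\asymp\delta$.

Let $\mathcal R$ be the set of interior points satisfying
$$|\xi-\xi^\circ|\le\sigma,\qquad D\le2C_0/\gamma,\qquad h_0,h_1\le C_0/M.$$
By Lemma 5, the starting point is in $\mathcal R$, while every point centered for $r'$ has $\xi=\xi^\circ+4\sigma+O(\delta^2)$. So the outer iteration cannot end inside $\mathcal R$.

From now on $F=F_{r'}$. By (5), Lemma 3(i), Lemma 4 and Lemma 5, every point of $\mathcal R$ is near and satisfies
$$H\le C/\gamma,\qquad M\le CK/H,\qquad A\asymp\delta. \tag{10}$$

The next lemma describes the Newton direction on $\mathcal R$. Its last part says that, at a deep point, the sideways motion is much larger than the depth.

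**Lemma 6.** *Let $X\in\mathcal R$, and let $\alpha,\nu,\eta_l,\omega$ refer to the Newton direction $d$. Then:*

(i) $\|d\|\le C\delta$;

(ii) $M/4\le(1-u_{h_l})/h_l\le CM$ *for $l=0,1$;*

(iii) $\sum_iu_{f_i}/f_i\le Z$;

(iv) *if $X$ is deep, then $|\alpha|/H\ge c\delta\gamma$ and $\max\{1,\|u\|_\infty\}\le C|\alpha|/H$.*

**Proof.** Put $Q=\sqrt{KH}$, so that $1\le Q\le M$. Since $|u_{h_l}|\le\lambda$, we have $|\eta_l|\le C\lambda/M$.

On one of the sets $I_\pm$, the terms $\nu$ and $-2b_i\alpha$ do not have opposite signs. Call this set $I$. By (7),
$$|u_{f_i}|\ge c\Bigl(\frac{|\nu|}{H^2}+\frac{|\alpha|}H\Bigr)-|\omega|\qquad(i\in I). \tag{11}$$
Some $i\in I$ has $|u_{f_i}|\le\lambda/Q$. Also $|\omega|\le C(|\alpha|+\lambda/M)$. Since $H$ is small, it follows that
$$\frac{|\nu|}{H^2}+\frac{|\alpha|}H\le\frac{C\lambda}Q. \tag{12}$$

We next bound $\lambda^2=-\nabla\Phi\cdot d+\sum_{s\text{ light}}u_s$. By the Cauchy–Schwarz inequality, the sum is at most $C\delta\sqrt M\lambda$. By (10), $H/Q\le C/\sqrt M$. Hence (8) and (12) give
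$$\lambda^2\le C\lambda\bigl(\delta\sqrt M+H\sqrt M+1\bigr),\qquad\text{and so}\qquad\lambda\le C\delta\sqrt M.$$
Now (12) and Lemma 4 give $\|d\|\le C\lambda/\sqrt M$, which proves (i).

For (ii), apply (3) with $p=p^l$. Apart from the term belonging to $h_l$, the terms of $\langle p^l,p^l\rangle$ sum to $O(M)$. By Cauchy–Schwarz, the corresponding terms of $\langle d,p^l\rangle$ sum to $O(\lambda\sqrt M)=O(\delta M)$. Therefore
$$\frac{u_{h_l}}{h_l}+O(\delta M)=\frac1{h_l}-MB_l+O(\delta^2M),$$
which gives (ii).

Applying (3) with $p=p^\nu$ gives the identity
$$\sum_i\frac{u_{f_i}}{f_i}=Z-\frac{M(1-u_g)}g.$$
Since $|u_g|\le C\delta<1$, this proves (iii).

Finally, suppose that $X$ is deep. By (3), (9) and (10), we have $c\delta M\le\langle d,p^\alpha\rangle\le C\lambda\sqrt{K/H}$. Thus
$$\lambda\ge c\delta\gamma Q. \tag{13}$$
We estimate $\lambda^2$ once more. This time we use (7) and Lemma 3(iii) to write
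$$\sum_iu_{f_i}=(2K+1)\omega+Z\nu+O(K|\alpha|).$$
The constraints $h_0,h_1$ contribute at most $2\lambda$, and the other $h_l$ contribute $O(J\|d\|)$. With (8), (10) and (12), this gives
$$\lambda^2\le C\delta M|\alpha|+C(K/H)|\nu|+C\lambda\le C\delta M|\alpha|+CQ\lambda.$$
Since $\delta\gamma$ is large, (13) makes the last term at most $\lambda^2/2$. Using (13) twice more,
$$\frac{|\alpha|}H\ge\frac{c\lambda^2}{\delta MH}\ge\frac{c\lambda}Q\ge c\delta\gamma.$$
At a deep point $f_i\asymp b_i^2+H^2$, so (7) and (12) give $|u_{f_i}|\le C\lambda/Q\le C|\alpha|/H$. All other $u_s$ are $O(1)$, by (i), (ii) and Lemma 4. This proves (iv). □

Part (iii) limits how fast a step can leave the boundary. We now compare this limit with the loss of depth caused by curvature.

**Lemma 7.** *Let $X\in\mathcal R$, and let $X^+=X+td$ result from a bounded step. Then $h_0^+,h_1^+\le C_0/M$, and the following hold.*

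(i) *If $X$ is shallow, then $D^+\le C/K$ and $|\xi^+-\xi|\le C/K$.*

(ii) *If $X$ is deep, then $|\xi^+-\xi|\le CD$ and*
$$(D^+)^2+c(\xi^+-\xi)^2\le\bigl(1+C(\delta\gamma)^{-2}\bigr)D^2.$$

(iii) *If $X$ is deep and the step is substantial, then $D^+\le(1-c)D$.*

**Proof.** By Lemma 6(ii), $u_{h_l}\le1$, and $u_{h_l}<0$ whenever $h_l>4/M$. Hence
$$h_l^+\le\max\{h_l,\,4(1+\Lambda)/M\}\le C_0/M\qquad(l=0,1).$$

Apply Jensen's inequality with weights $1/(Zf_i)$, and then Lemma 6(iii). For $0\le t'\le t$, this gives
$$Z(X+t'd)=\sum_i\frac1{f_i(1+t'u_{f_i})}\ge\frac Z{1+t'}.$$
So $D$ is at most $(1+\Lambda)D(X)$ along the entire segment. By Lemma 6(i), $z=1+O(\delta)$ on the segment. Lemma 3 now shows that $H\le CH(X)$ there.

The value of $ze=y-x^2/z$ at the midpoint of the segment exceeds the average of its values at the ends by exactly
$$\frac{zz^+}{2(z+z^+)}(\xi^+-\xi)^2.$$
The midpoint value is at most $CH^2$, and the end values are at least $-C/K^2$. Thus $|\xi^+-\xi|\le CH$. If $X$ is shallow, then $H=1/K$ and $D\le C/K$, and (i) follows.

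Suppose that $X$ is deep, so that $H\asymp D$. Put $\zeta=t|\alpha|/H$. Since $\xi^+-\xi=t\alpha/z^+$,
$$\zeta\asymp|\xi^+-\xi|/D\le C.$$
Lemma 6(iv) gives $t\le C\zeta/(\delta\gamma)$ and $t\|u\|_\infty\le C$. On the set $I$ of (11), we have $t|u_{f_i}|\ge c\zeta$, because $\omega=O(\delta)$ and $|\alpha|/H$ is large. Also $\sum_{i\in I}1/f_i\ge cZ$, by Lemma 3. Consequently,
$$\begin{aligned}
Z^+&=Z-t\sum_i\frac{u_{f_i}}{f_i}+\sum_i\frac{(tu_{f_i})^2}{f_i(1+tu_{f_i})}\\
&\ge Z(1-t+c\zeta^2)\\
&\ge Z\bigl(1+\tfrac12c\zeta^2-C(\delta\gamma)^{-2}\bigr).
\end{aligned}$$
Since $\zeta\le C$ and $\delta\gamma$ is large, this implies
$$(D^+)^2\le D^2\bigl(1-c\zeta^2+C(\delta\gamma)^{-2}\bigr),$$
which proves (ii). For a substantial step, Lemma 6(iv) gives $\zeta\ge c$, and (iii) follows. □

**Lemma 8.** *If all its steps are bounded, the outer iteration takes at least $c\min\{\delta K,\delta^2\gamma^2\}$ steps. If they are also substantial, it takes at least $c\delta K$ steps.*

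**Proof.** Let $D_n$ and $\xi^{(n)}$ refer to the $n$th iterate. Assume that iterates $0,\dots,N-1$ are in $\mathcal R$. We show that iterate $N$ is also in $\mathcal R$ when $N$ is at most the stated bound. The condition on $h_0,h_1$ is given by Lemma 7. We will use $C/K\le C_0/\gamma$, which follows from (4).

For substantial steps, Lemma 7 gives
$$D_n\le\max\{(1-c)^nC_0/\gamma,\ C/K\}\le C_0/\gamma\qquad(n\le N).$$
Summing the changes in $\xi$, we obtain
$$|\xi^{(N)}-\xi^\circ|\le C(1/\gamma+N/K).$$
This is at most $\sigma$ when $N\le c\delta K$ and $c$ is small enough.

For general bounded steps, let $N\le c\delta^2\gamma^2$ with $c$ small. Lemma 7 gives
$$D_n\le\bigl(1+C(\delta\gamma)^{-2}\bigr)^{n/2}C_0/\gamma\le2C_0/\gamma\qquad(n\le N).$$
In both the shallow and the deep case,
$$c(\xi^{(n+1)}-\xi^{(n)})^2\le D_n^2-D_{n+1}^2+C(\delta\gamma)^{-2}D_n^2+C/K^2.$$
The sum of the squared changes in $\xi$ is therefore at most $C(\gamma^{-2}+N/K^2)$. By Cauchy–Schwarz,
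$$|\xi^{(N)}-\xi^\circ|\le C\bigl(\sqrt N/\gamma+N/K\bigr),$$
which is at most $\sigma$ in the stated range. □

It remains to choose the parameters and count the stages.

**Theorem 1.** *For every $\Lambda$ there are $c_*>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $m^2\le W\le2^m$. There are polytopes $P,P'\subset\mathbb R^4$, each given by $m$ constraints (counting repetitions) with integer coefficients of $O(\log W)$ bits, such that for either family (1) or (2) and every schedule ending at $W$:*

(a) *every run on $P$ with bounded, substantial steps takes at least $c_*m\log W$ steps;*

(b) *every run on $P'$ with bounded steps takes at least $c_*m^{2/3}\log W$ steps.*

**Proof.** Fix $\delta$. Take $J=\min\{\lfloor\delta^2m\rfloor,\lceil\log_2W\rceil\}$ and $M=m-2K-J-3$. For $P$ take $K=\lfloor\delta^6m/2\rfloor$, and for $P'$ take $K=\lfloor m^{2/3}\rfloor$. Both choices satisfy (4) for large $m$. The bounds of Lemma 8 become $\Omega(m)$ and $\Omega(m^{2/3})$, respectively. Clearing denominators gives coefficients of $O(\log W)$ bits and changes $F_r$ only by a constant.

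Stage $j$ is the interval $[2M\rho^{-2j},\,2\Lambda^2M\rho^{-2j}]$. These intervals are disjoint. Each one that lies in $[1,W]$ contains two consecutive terms of the schedule. Since $M\le\sqrt W$ and $J\ge\delta^2\log_2W-1$, there are $\Omega(\log W)$ such stages. Lemma 8 applies to one outer iteration in each. □

## 5. Unrestricted exact line search

Lemma 7 uses the bound on $t$. When the line search minimizes over all feasible $t>0$, we use a different property. If such a search along $p$ ends at $X$, then $\nabla F(X)\cdot p=0$. By (3), the next Newton direction satisfies
$$\langle d,p\rangle=0. \tag{14}$$
In the plane, this determines $d$ up to a scalar.

Take $K=\lfloor\delta^6m/2\rfloor$ and $M=m-K-2$, so that $\gamma=M/K\ge\delta^{-6}$. Consider the polygon with constraint functions
$$\begin{aligned}
f_i&=y-2a_ix+a_i^2,&&a_i=\sqrt{i/K},\quad0\le i\le K,\\
g&=1-\delta-x-y,&&\text{repeated $M$ times},\\
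s_m&=1+\delta+x.
\end{aligned}$$
We study the outer iteration from $r=M$ to a value $r'\in[(1+1/\Lambda)M,\Lambda M]$. Write $F=F_{r'}=\Phi-\sum_i\ln f_i$, and let $T_q$ denote the direction $(1,2q)$. For $|x|,|y|,|q|,|q'|\le2\delta$,
$$-\nabla\Phi\cdot T_q=r'-M+O(\delta M),\qquad T_q^{\mathrm T}\nabla^2\Phi\,T_{q'}\asymp M,\qquad\|\nabla^2\Phi\|\le CM. \tag{15}$$

The first step runs almost parallel to the long edge $f_0=y=0$.

**Lemma 9.** *A point centered for $r=M$ has $x=-\delta+O(\delta^3)$ and $y\asymp1/M$. At such a point, the Newton direction of $F$ is a positive multiple of $T_\varepsilon$, where $\varepsilon=O(1/M)$.*

**Proof.** Apply Lemma 2(ii) to $F_M$ with $\bar X=(-\delta,0)$. As the convex function in that lemma, take $M(-\ln s_m-\ln g)$ for family (1) and $M(1-s_m-\ln g)$ for family (2). Both vanish at $\bar X$, and both are at least $M(y+g-1-\ln g)$. So the minimizer has $y=O(1/\gamma)$ and $g=1+O(\gamma^{-1/2})$. Hence $x=-\delta+O(\delta^3)$.

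For such $x$ we have $f_i\ge\delta a_i$ for $i\ge1$, and $\sum_{i\ge1}1/a_i\le2K$. These constraints therefore contribute $O(K/\delta)$ to the gradient, $O(K/\delta^2)$ to $F_{xx}$ and $F_{xy}$, and $O(K^2/\delta^2)$ to $F_{yy}$. Stationarity in $y$ gives $1/y=M/g+O(K/\delta)$, so $y\asymp1/M$ at the minimizer.

By Lemma 2(i), passing to any centered point changes $y$ by a bounded factor and $g$ by $O(M^{-1/2})$. This proves the first assertion. At that point,
$$-F_x\asymp M,\quad F_y=O(M),\quad F_{xx}\asymp M,\quad F_{xy}=O(M),\quad F_{yy}\asymp M^2.$$
Solving the Newton system gives $d_x\asymp1$ and $d_y=O(1/M)$. □

Put $\ell_k=a_{k+1}-a_k$ and $x_k=(a_k+a_{k+1})/2$. Edges $k$ and $k+1$ meet at $x=x_k$. The $\ell_k$ decrease, consecutive ones differ by a factor less than 3, and all are at least $1/(2K)$. The next lemma controls the other edges near this vertex.

**Lemma 10.** *Let $k+2\le\delta^2K$ and $\ell=\ell_k$. Suppose that $|x-x_k|\le\delta\ell$, $0<f_k\le\delta\ell^2$ and $|q-a_k|\le2\ell$. Then $f_i\asymp(a_i-a_k)^2$ for $i\ne k,k+1$. With sums taken over these indices,*
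$$\sum\frac1{(a_i-a_k)^2}\le\frac{CK}\ell,\qquad\sum\frac{a_i-q}{f_i}=O(K).$$

**Proof.** For $b=a_i-a_k$ we have
$$f_i=f_k+b(b-\ell)-2b(x-x_k).$$
Here $|b|\ge\ell$ and $b(b-\ell)\asymp b^2$. So $f_i\asymp b^2$, and $f_i=b^2+O(\ell|b|)$.

The values of $b$ are spaced at least $1/(2K)$ apart, which gives the bound on the first sum. The terms of the second sum are $1/b+O(\ell/b^2)$. It remains to bound $\sum1/b$. We use
$$\frac1{a_i-a_k}=\sqrt K\Bigl(\frac1{\sqrt i+\sqrt k}+\frac{2\sqrt k}{i-k}\Bigr).$$
Over all $i\ne k$, the first terms in parentheses sum to $O(\sqrt K)$. The second terms vanish if $k=0$. Otherwise their sum lies between 0 and $2\sqrt k\ln(K/k)\le2\sqrt K$. Removing the index $k+1$ changes $\sum1/b$ by $1/\ell\le2K$. □

**Theorem 2.** *For large $m$, take the polygon above and either family (1) or (2). From any point centered for $r=M$, an outer iteration to $r'\in[(1+1/\Lambda)M,\Lambda M]$ with unrestricted exact line search takes $\Omega(m)$ steps.*

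**Proof.** We show by induction that iterate $k\ge1$ satisfies
$$|x-x_{k-1}|\le\delta\ell_{k-1},\qquad\frac{\ell_{k-1}}{\Lambda M}\le f_k\le\frac{5\Lambda\ell_{k-1}}M, \tag{16}$$
and that its Newton direction is a positive multiple of $T_{a_k+\varepsilon}$ with $0<\varepsilon\le\delta^2\ell_k$. For iterate 0 we use Lemma 9 in place of this hypothesis.

Consider the step from iterate $k$, where $k+2\le\delta^2K$. Put $\ell=\ell_k$ and $q=a_k+\varepsilon$.

*The end of the step.* We have $f_{k+1}=f_k+2\ell(x_k-x)$. This slack starts at a value at least $c\ell^2$ and decreases along the ray at rate $2(\ell-\varepsilon)$. Let $E$ be the part of the ray on which $0<f_{k+1}\le\delta^2\ell^2$. We claim that on $E$,
$$0<f_k\le C\delta^2\ell^2,\qquad|\varepsilon|/f_k\le CK,\qquad|\varepsilon|/f_k^2\le CM/\ell^2. \tag{17}$$

For $k\ge1$, the horizontal distance traveled to any point of $E$ is $\Delta\asymp\ell$. There $f_k=f_k^{\rm start}+2\varepsilon\Delta$, where $f_k^{\rm start}\asymp\ell/M$. This gives the first two bounds. The third follows from $f_k^2\ge8\varepsilon\Delta f_k^{\rm start}$.

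For $k=0$, the distance is at most $2\delta$ and $\varepsilon=O(1/M)$. So $f_0\asymp1/M$ all the way, and (17) follows from $\ell^2=1/K$.

By (17), $|x-x_k|\le\delta\ell$ on $E$. Thus Lemma 10 applies, and $E$ is feasible. On $E$,
$$\nabla F\cdot T_q=\nabla\Phi\cdot T_q+2\sum_i\frac{a_i-q}{f_i}=-(r'-M)+O(\delta M)+\frac{2(\ell-\varepsilon)}{f_{k+1}}.$$
At the beginning of $E$, the last term is $O(K/\delta^2)=O(\delta^4M)$, so the derivative is negative. The derivative tends to $+\infty$ at the other end. By convexity, the line search stops in $E$. Setting the derivative to zero gives (16) for $k+1$.

*The next direction.* At the new point, write
$$\tfrac14\langle T_q,T_{a_{k+1}+\varepsilon'}\rangle=G-S\varepsilon',$$
where
$$G=\tfrac14T_q^{\mathrm T}\nabla^2\Phi\,T_{a_{k+1}}+\frac{\varepsilon\ell}{f_k^2}+\sum_{i\ne k,k+1}\frac{(a_i-q)(a_i-a_{k+1})}{f_i^2},$$
$$S=\sum_i\frac{a_i-q}{f_i^2}+O(M).$$
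For $k\ge1$, every term of $G$ is positive. For $k=0$, the second term may be negative, but it is $O(M/\sqrt K)$ and is dominated by the first. By (15), (17) and Lemma 10, we get $0<G\le CM/\ell$.

In $S$, the term $i=k+1$ is of order $M^2/\ell$. The remaining terms total $O(M/\ell^2)$. Since $M\ell\ge\gamma/2$, we have $S\asymp M^2/\ell$.

By (14), the new Newton direction is therefore a multiple of $T_{q'}$, where
$$q'=a_{k+1}+\varepsilon',\qquad0<\varepsilon'=G/S\le C/M\le\delta^2\ell_{k+1}.$$
In $\nabla F\cdot T_{q'}$, the terms $i=k,k+1$ are negative. By (15) and Lemma 10, the rest is at most $-cM$. So the multiple is positive, and the induction is complete.

*Termination.* Each of these steps divides $f_{k+1}$ by at least $cM\ell\ge c\gamma/2$. By Lemma 2(i), it lowers $F$ by more than $\Lambda$. Hence none of these steps starts at a point centered for $r'$. There are at least $\delta^2K-2=\Omega(m)$ of them. □

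On a polygon, this motion uses one edge per step. A curved boundary has no such limit.

**Theorem 3.** *Let*
$$F=-W\ln(2+x)-\ln(2-x)-\ln(y-x^2)-\ln(1-y).$$
*Start at the unweighted analytic center $(0,\frac12)$ and use Newton's method with unrestricted exact line search. For large $W$, it takes $\Omega(W)$ steps to bring $F$ within $\Lambda$ of its minimum.*

**Proof.** Put $e=y-x^2$, and let $\psi(x)$ be the sum of the first two terms. On the feasible region $|x|\le1$, so $-\psi'\asymp W$ and $\psi''\asymp W$. At the starting point $F_y=F_{xy}=0$ and $F_x<0$. The first step is therefore along $T_0$. It ends with $y=\frac12$ and $x<1/\sqrt2$.

Suppose that a search along $T_q$, with $0\le q\le1$, ends at a point with $x\le0.8$ and $y\le0.9$. At that point,
$$\frac{2(x-q)}e=-\psi'-\frac{2q}{1-y}\asymp W.$$
In particular, $x>q$ and $e\le C/W$. For the direction $T_{x+\varepsilon}$, equation (14) reads
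$$\varepsilon\Bigl(\frac{x-q}{e^2}-\frac q{(1-y)^2}\Bigr)=\frac1{2e}+\frac{qx}{(1-y)^2}+\frac{\psi''}4.$$
The coefficient of $\varepsilon$ is of order $W/e$, and the right side is of order $1/e$. Thus $\varepsilon\asymp1/W$. The derivative of $F$ along $T_{x+\varepsilon}$ is
$$\psi'+\frac{2(x+\varepsilon)}{1-y}-\frac{2\varepsilon}e<0,$$
so the next step moves forward in this direction.

If that step has horizontal length $\Delta$, then $e^+=e+2\varepsilon\Delta-\Delta^2$. Hence $\Delta^2\le2(e-e^+)+4\varepsilon^2$. Summing over $N$ steps after the first gives
$$\sum\Delta^2\le\frac CW+\frac{CN}{W^2},\qquad\sum\Delta\le C\Bigl(\sqrt{\frac NW}+\frac NW\Bigr).$$
For $N\le cW$, the last quantity is at most $1/20$. This preserves the conditions on $q,x,y$ and completes the induction.

At all these iterates $F\ge-W\ln2.8-\ln3$, whereas $F(0.9,0.9)=-W\ln2.9+O(1)$. □

## 6. Applications

**Weight scaling.** Apply the line search variant of [3] to the weights $(1,\dots,1,W)$. The unit weights remain 1 in every outer iteration, and the last weight changes from $r$ to $2r$ or $2r+1$. This is a schedule for family (1). With either rule of Lemma 1, Theorem 1(a) and the upper bound in [3] show that the worst-case number of steps is $\Theta(m\log W)$ for $m^2\le W\le2^m$. With unrestricted exact line search, take $W=2M$ in Theorem 2. The last outer iteration then needs $\Omega(m)$ searches, so the bound per bit is tight for that rule too.

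**Linear programming.** Define $L$ as in [3], from the logarithms of the largest subdeterminant, the largest objective and right-hand side entries, and the problem dimensions. Our instances have four variables, so $L=O(\log W)$. With either rule of Lemma 1, the long-step barrier method takes $\Omega(mL)$ steps on $P$ to reduce the barrier parameter from 1 to $1/W$. This holds for every fixed reduction factor. The short-step method covers the same range in $O(\sqrt m\log W)$ steps. Theorem 1(b) also applies to the damped step $t=1/(1+\lambda)$. No rule with bounded step sizes can give the long-step method the short-step bound.

**More general regions.** Atkinson and Vaidya asked whether scaling is also useful beyond polytopes. For Theorem 3, write $F_r=G-r\ln(2+x)$, where $G$ is the sum of the other three barrier terms. Then
$$\nabla F_{(1+c)r}=(1+c)\nabla F_r-c\nabla G,$$
and the local dual norm of $\nabla G$ is at most $\sqrt3$. For self-concordant functions, a full Newton step reduces a decrement $\lambda<1$ to at most $(\lambda/(1-\lambda))^2$ [9]. So for a small absolute constant $c$, one Newton step per multiplication of $r$ by $1+c$ keeps the decrement below $1/9$. Scaling therefore takes $O(\log W)$ steps on this region, exponentially fewer than direct exact line search.

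## 7. Conclusions

With backtracking or bounded exact line search, the factor $\sqrt m$ between the long-step and short-step bounds is a property of the algorithms themselves. It appears in four dimensions, and it persists if every outer iteration begins at the exact center. The cause is that a large sideways Newton step loses more depth to the curvature of the boundary than the barrier restores.

Several questions remain open. For unrestricted exact line search we have proved the tight bound for one outer iteration, but not the total bound $\Omega(m\log W)$. We do not know the best exponent of $m$ when bounded step sizes are chosen freely; it lies between $2/3$ and $1$. Our proofs do not cover primal-dual directions, predictor steps, or adaptive weights such as those of [13]. Finally, Theorem 3 uses a quadratic constraint, and we do not know whether exact line search without scaling can take exponential time on polytopes.
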